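# Least Words Solve Strongly Stable Word Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two diners who hold the same menu and both order its first item get the same dish without having to confer. We show that the two sides of a word equation can be made to agree in the same way. Blahoudek et al. proved that if the variables of an equation are given nonempty regular languages such that both sides concatenate to the same language, then the equation has a solution within these languages. Their proof builds the solution by two nested inductions over letter positions. We give a one-paragraph proof: assign to each variable the first word of its language, ordering words by length and then alphabetically. The argument does not need regularity, and it solves any number of such equations at once. We also derive their criteria for weak equations and for systems with an inclusion graph.

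## 1 Introduction

Word equations with regular constraints are a basic ingredient of string solving. Their satisfiability is decidable in polynomial space [6], but practical solvers rely on more specialised procedures. One of them is the stabilisation procedure of Blahoudek, Chen, Chocholatý, Havlena, Holík, Lengál, and Síč [1], on which the solver Z3-Noodler [4] is built. It keeps a language $\mathsf{Lang}(x)$ of candidate values for each variable $x$ and gradually shrinks these languages.

The main theorem of [1] tells the procedure when it may stop. If all the languages are nonempty and

$$\mathsf{Lang}(x_1)\cdots\mathsf{Lang}(x_m)=\mathsf{Lang}(x_{m+1})\cdots\mathsf{Lang}(x_n),$$

a condition called *strong stability*, then $x_1\cdots x_m=x_{m+1}\cdots x_n$ has a solution with values in these languages. The obstacle is that variables may repeat. A concatenation of languages chooses a word for each occurrence independently, whereas a solution must choose one word per variable. The proof in [1, Appendix A] reconciles the occurrences letter by letter, in a development of four lemmas.

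In this paper, we show that no reconciliation is needed. In the length-lexicographic order, the least word of a concatenation of nonempty languages is the concatenation of their least words. It therefore uses the same word for all occurrences of a variable. Since equal languages have the same least word, the theorem follows. The property of the order is classical (see Section 5), and our contribution is the observation that it suffices for the whole theorem.

We prove the theorem from the definitions, with no restriction on the shape of the equation (Theorem 1). We then obtain the two companion results of [1], in which certain language equalities are relaxed to inclusions (Theorems 2 and 3, numbered as in [1]). We also recover the single-equation variants that inspect only shortest words, and we show that for systems this relaxation cannot be applied to every inclusion.

## 2 Overview

We first illustrate the argument on the equation $xy=yz$ over the letters $a<b$. Let $P=\{ab,ba\}$ and

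$$\mathsf{Lang}(x)=Pb,\qquad \mathsf{Lang}(y)=(Pb)^*P,\qquad \mathsf{Lang}(z)=bP.$$

Both sides concatenate to $(Pb)^+P$, so the assignment is strongly stable.

A word of this common language need not yield a solution, even if it is a shortest one. For instance, $abbba$ splits on the two sides only as

$$\overbrace{abb}^{x}\ \overbrace{ba}^{y}\;=\;\overbrace{ab}^{y}\ \overbrace{bba}^{z},$$

and the two occurrences of $y$ disagree.

Now take the alphabetically first of the shortest words, which is $abbab$. Each of its factors must be the first shortest word of its own language, since replacing a factor by an earlier one would give an earlier word. In particular, both occurrences of $y$ receive the same value:

$$\overbrace{abb}^{x}\ \overbrace{ab}^{y}\;=\;\overbrace{ab}^{y}\ \overbrace{bab}^{z}.$$

Comparing lengths first matters. In the plain dictionary order, $a^*b$ has no least word, and the least word of $\{b,ba\}\cdot\{b\}$ is $bab$ rather than $b\cdot b$.

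## 3 Preliminaries

*Words and their order.* Let $\Sigma$ be a finite alphabet with an arbitrary fixed linear order. We write $\epsilon$ for the empty word and $|w|$ for the length of $w$. The *length-lexicographic order* is the linear order on $\Sigma^*$ in which $u\prec v$ if either $|u|<|v|$, or $|u|=|v|$ and $u$ has the smaller letter at the first position where the two words differ. A nonempty language $L\subseteq\Sigma^*$ has finitely many shortest words, so it has a least word, denoted $\min L$.

*String constraints.* Let $\mathbb X$ be a set of variables. A *term* is a word over $\mathbb X$, and an *equation* $s=t$ is an unordered pair of terms. A *string assignment* $\nu$ maps variables to words, and a *language assignment* $\mathsf{Lang}$ maps them to languages. Both extend to terms by concatenation:

$$\nu(x_1\cdots x_n)=\nu(x_1)\cdots\nu(x_n),\qquad \mathsf{Lang}(x_1\cdots x_n)=\mathsf{Lang}(x_1)\cdots\mathsf{Lang}(x_n).$$

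The empty term has the values $\epsilon$ and $\{\epsilon\}$, respectively. A *system* is a formula

$$\Phi\colon\ \mathcal E\land\bigwedge_{x\in\mathbb X}x\in\mathsf{Lang}_\Phi(x),$$

where $\mathcal E$ is a finite conjunction of equations and $\mathsf{Lang}_\Phi$ is a language assignment. A *solution* is a string assignment $\nu$ such that $\nu(s)=\nu(t)$ for every equation $s=t$ of $\mathcal E$ and $\nu(x)\in\mathsf{Lang}_\Phi(x)$ for every $x$. As in [1], a constant in an equation is represented by a fresh variable with a singleton language.

*Refinements.* A language assignment $\mathsf{Lang}$ is a *feasible refinement* of $\mathsf{Lang}_\Phi$ if $\emptyset\ne\mathsf{Lang}(x)\subseteq\mathsf{Lang}_\Phi(x)$ for all $x$. Its *least-word assignment* is the string assignment

$$\mu(x)=\min\mathsf{Lang}(x).$$

In [1], all assigned languages are required to be regular. Our statements hold both with and without this requirement: we never use regularity to obtain a solution, and the refinements we obtain from solutions consist of singletons.

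## 4 Stability and Least Words

### 4.1 Single-Equation Systems

Let $\Phi$ have just one equation, $s=t$. A language assignment is *strongly stable* for $\Phi$ if $\mathsf{Lang}(s)=\mathsf{Lang}(t)$. The following is the main theorem of [1], with the solution made explicit.

**Theorem 1.** *A single-equation system $\Phi$ has a solution iff $\mathsf{Lang}_\Phi$ has a strongly stable feasible refinement. The least-word assignment $\mu$ of any such refinement is a solution.*

*Proof.* A solution $\nu$ gives the required refinement $x\mapsto\{\nu(x)\}$. For the converse, we show that for every feasible refinement $\mathsf{Lang}$ and every term $r=x_1\cdots x_n$,

$$\mu(r)=\min\mathsf{Lang}(r).\tag{1}$$

Clearly $\mu(r)\in\mathsf{Lang}(r)$. Let $w=w_1\cdots w_n$, with $w_i\in\mathsf{Lang}(x_i)$, be any other word of $\mathsf{Lang}(r)$. Then $|w_i|\ge|\mu(x_i)|$ for all $i$. If one of these inequalities is strict, $w$ is longer than $\mu(r)$. Otherwise the factors are aligned, so the first difference between $w$ and $\mu(r)$ is the first difference between some $w_i$ and $\mu(x_i)$, where $\mu(x_i)$ has the smaller letter. In both cases $\mu(r)\prec w$, which proves (1). If $\mathsf{Lang}$ is strongly stable, then

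$$\mu(s)=\min\mathsf{Lang}(s)=\min\mathsf{Lang}(t)=\mu(t),$$

and $\mu(x)\in\mathsf{Lang}(x)\subseteq\mathsf{Lang}_\Phi(x)$ for all $x$. ∎

The definition of $\mu$ does not mention the equation. Hence the same $\mu$ solves *every* equation whose two sides have equal languages under $\mathsf{Lang}$.

For some equations, one inclusion is enough. The equation $s=t$ is *weak* if one of its sides, which we take to be $t$, contains only variables that occur exactly once in the whole equation. In that case, $\mathsf{Lang}$ is *weakly stable* if $\mathsf{Lang}(s)\subseteq\mathsf{Lang}(t)$.

**Theorem 2.** *A system $\Phi$ whose only equation is weak has a solution iff $\mathsf{Lang}_\Phi$ has a weakly stable feasible refinement.*

*Proof.* A solution again gives a refinement by singletons. Conversely, let $\mathsf{Lang}$ be a weakly stable feasible refinement and let $t=y_1\cdots y_n$. Since $\mu(s)\in\mathsf{Lang}(t)$, we can write $\mu(s)=w_1\cdots w_n$ with $w_i\in\mathsf{Lang}(y_i)$. Modify $\mu$ by giving each $y_i$ the value $w_i$. The $y_i$ are distinct and do not occur in $s$, so the result is well defined and is a solution. ∎

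### 4.2 Multi-Equation Systems

For several equations, [1] uses a graph to specify which inclusions must hold. An *inclusion graph* of $\mathcal E$ is a directed graph $G=(V,E)$ whose vertices are formal inclusions $s\subseteq t$, each obtained by orienting an equation of $\mathcal E$. The *dual* of $s\subseteq t$ is $t\subseteq s$. The graph is subject to four conditions.

- **(IG1)** Every equation has at least one of its two orientations in $V$.
- **(IG2)** If the right-hand side of a vertex contains a variable that occurs more than once in total in the right-hand sides of $V$, then the dual of that vertex is in $V$.
- **(IG3)** There is an edge from a vertex $s\subseteq t$ to a vertex $s'\subseteq t'$ exactly when $s$ and $t'$ have a common variable.
- **(IG4)** The dual of every vertex on a cycle, including a self-loop, is in $V$.

A language assignment is *stable for $G$* if $\mathsf{Lang}(s)\subseteq\mathsf{Lang}(t)$ for every vertex $s\subseteq t$.

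**Theorem 3.** *Let $\Phi$ be a system and $G$ an inclusion graph of its equations. Then $\Phi$ has a solution iff $\mathsf{Lang}_\Phi$ has a feasible refinement that is stable for $G$.*

Call a vertex *two-way* if its dual is in $V$, and *one-way* otherwise. The least-word assignment solves the equations of all two-way vertices at once. The one-way vertices are then handled one at a time, as in Theorem 2, in an order in which no step disturbs an earlier one. Appendix A gives the complete proof.

### 4.3 Tests on Shortest Words

The proofs use little of the stability assumptions, so they also cover weaker ones. Let $\mathsf{Lang}^{\min}$ assign to each $x$ the set of all shortest words of $\mathsf{Lang}(x)$. Following [1, Section 5.3], $\mathsf{Lang}$ is *strongly min-stable* for $s=t$ if $\mathsf{Lang}^{\min}(s)=\mathsf{Lang}^{\min}(t)$. For a weak equation, it is *weakly min-stable* if $\mathsf{Lang}^{\min}(s)\subseteq\mathsf{Lang}(t)$.

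**Theorem 4.**

1. *Theorems 1 and 2 remain true with strong and weak min-stability, respectively.*
2. *Theorem 3 remains true if each two-way vertex $s\subseteq t$ is only required to satisfy $\mu(s)\in\mathsf{Lang}(t)$, while each one-way vertex must still satisfy the full inclusion.*

*Proof.* The singleton refinement given by a solution meets all these conditions, so we only need to construct solutions.

For part 1, if $\mathsf{Lang}$ is strongly min-stable, apply Theorem 1 to $\mathsf{Lang}^{\min}$, which is a feasible refinement with the same least words. If $\mathsf{Lang}$ is weakly min-stable, then $\mu(s)\in\mathsf{Lang}^{\min}(s)\subseteq\mathsf{Lang}(t)$, which is all that the proof of Theorem 2 needs.

For part 2, Appendix A uses the inclusions at two-way vertices only to obtain $\mu(s)=\mu(t)$. By (1), the condition $\mu(s)\in\mathsf{Lang}(t)$ gives $\mu(t)\preceq\mu(s)$, and the condition at the dual vertex gives $\mu(s)\preceq\mu(t)$. ∎

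*Example 1.* Testing only shortest words at one-way vertices is not sufficient in general. Consider

$$xx=y\ \land\ y=z\ \land\ x\in\{a\}\ \land\ y\in\{\epsilon,aa\}\ \land\ z\in\{\epsilon\}.$$

The vertices $xx\subseteq y$ and $y\subseteq z$, with a single edge from the second to the first, form an inclusion graph. For $\mathsf{Lang}=\mathsf{Lang}_\Phi$, we have $\mathsf{Lang}^{\min}(xx)=\{aa\}\subseteq\mathsf{Lang}(y)$ and $\mathsf{Lang}^{\min}(y)=\{\epsilon\}\subseteq\mathsf{Lang}(z)$. Yet there is no solution, since $y$ would have to be both $aa$ and $\epsilon$.

The multi-equation variant in [1, Section 5.3] applies the shortest-word test at every vertex. Read literally, it therefore needs a restriction such as the one in Theorem 4(2). Theorems 1–3 are not affected. ∎

## 5 Related Work

The notions of stability and of an inclusion graph are due to Blahoudek et al. [1], as are the equivalences in Theorems 1–3 and 4(1). Their procedure was later extended to length constraints [3] and to string-integer conversions [5]. The only earlier proof of Theorem 1 that we have seen is the one in the technical report [1]. We were not able to consult the extended journal version [2].

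That proof begins by discarding all but the shortest words, a step that survives here as the comparison of lengths. It then groups the letter positions of the variables into classes that must carry the same letter. An inner induction, along a specially designed well-founded order on sets of positions, shows that one class can be given a common letter. An outer induction fixes the classes one after another and checks that stability is preserved. Our proof replaces the classes, the special order, and both inductions by an alphabetical tie-break.

Our treatment of one-way vertices follows the propagation through the acyclic part of the graph in [1, Appendix B]. We do not need the accompanying analysis of strongly connected components, because a single assignment solves all two-way vertices.

We claim no novelty for identity (1). The length-lexicographic order is a standard example of a well-order compatible with concatenation, used in the theory of noncommutative Gröbner bases [7, 8]. Identity (1) is the analogue for languages of the familiar rule that the leading monomial of a product is the product of the leading monomials. Least words have also been used for particular language equations: Massazza and Salmela [9] study commutation through the smallest word of a language in a lexicographic order. The example in Section 2 is an instance of conjugacy of languages, studied in [10].

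## 6 Conclusion

Taking the least word turns concatenation of nonempty languages into concatenation of words. Every equality between such concatenations of languages therefore yields the same equality between words, and this is the stability theorem. For a solver, it means that a model of a feasible, strongly stable assignment can be read off each variable's language separately, without looking at the equations again.

## References

1. Blahoudek, F., Chen, Y.-F., Chocholatý, D., Havlena, V., Holík, L., Lengál, O., Síč, J.: Word equations in synergy with regular constraints. In: FM 2023, Springer (2023) 403–423. Technical report arXiv:2212.02317 (2022), to which all our section and theorem references point.
2. Blahoudek, F., et al.: Word equations in synergy with regular constraints (extended version). Constraints (2025).
3. Chen, Y.-F., Chocholatý, D., Havlena, V., Holík, L., Lengál, O., Síč, J.: Solving string constraints with lengths by stabilization. Proc. ACM Program. Lang. **7**(OOPSLA2) (2023).
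4. Chen, Y.-F., Chocholatý, D., Havlena, V., Holík, L., Lengál, O., Síč, J.: Z3-Noodler: An automata-based string solver (technical report). arXiv:2310.08327 (2023).
5. Havlena, V., Holík, L., Lengál, O., Síč, J.: Cooking string-integer conversions with noodles. In: SAT 2024, LIPIcs 305, article 14 (2024).
6. Jeż, A.: Recompression: A simple and powerful technique for word equations. J. ACM **63**(1) (2016).
7. Kreuzer, M., Xiu, X.: Non-commutative Gebauer-Möller criteria. arXiv:1302.3805 (2013).
8. Bremner, M.R.: Free associative algebras, noncommutative Gröbner bases, and universal associative envelopes for nonassociative structures. arXiv:1303.0920 (2013).
9. Massazza, P., Salmela, P.: On the simplest centralizer of a language. RAIRO Theor. Inform. Appl. **40**(2) (2006) 295–301.
10. Cassaigne, J., Karhumäki, J., Maňuch, J.: On conjugacy of languages. RAIRO Theor. Inform. Appl. **35**(6) (2001) 535–550.

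## A Proof of Theorem 3

If $\nu$ is a solution, then $x\mapsto\{\nu(x)\}$ is a feasible refinement that is stable for $G$. Conversely, let $\mathsf{Lang}$ be a feasible refinement that is stable for $G$, and let $\mu$ be its least-word assignment.

By (IG4), no one-way vertex lies on a cycle. We can therefore list the one-way vertices as $s_1\subseteq t_1,\dots,s_k\subseteq t_k$ so that every edge among them leads from a higher index to a strictly lower one. Every variable $x$ of $t_i$ then has the following two properties.

**(a)** *It occurs exactly once in $t_i$, in no $t_j$ with $j\neq i$, and in no two-way vertex.* Indeed, by (IG2), $x$ has only one occurrence in the right-hand sides of $V$. Each side of a two-way vertex is the right-hand side of that vertex or of its dual.

**(b)** *It occurs in no $s_j$ with $j\le i$.* Otherwise, (IG3) would give an edge from the $j$-th vertex to the $i$-th, contrary to the ordering.

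We construct string assignments $\nu_0,\dots,\nu_k$ such that

- $\nu_i(x)\in\mathsf{Lang}(x)$ for all $x$, and
- $\nu_i$ solves the equations of all two-way vertices and the equations $s_j=t_j$ for $j\le i$.

Put $\nu_0=\mu$. For a two-way vertex $s\subseteq t$, stability gives $\mathsf{Lang}(s)=\mathsf{Lang}(t)$, so $\mu(s)=\mu(t)$ by (1).

For $i\ge1$, let $t_i=y_1\cdots y_n$. Since $\nu_{i-1}(s_i)\in\mathsf{Lang}(s_i)\subseteq\mathsf{Lang}(t_i)$, we can write $\nu_{i-1}(s_i)=w_1\cdots w_n$ with $w_\ell\in\mathsf{Lang}(y_\ell)$. Let $\nu_i(y_\ell)=w_\ell$ for each $\ell$, and let $\nu_i$ agree with $\nu_{i-1}$ on all other variables. This is well defined because the $y_\ell$ are distinct by (a). By (a) and (b), no $y_\ell$ occurs in $s_i$, in a two-way vertex, or in an equation $s_j=t_j$ with $j<i$. Hence the previously treated equations remain solved, and

$$\nu_i(s_i)=\nu_{i-1}(s_i)=w_1\cdots w_n=\nu_i(t_i).$$

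By (IG1), $\nu_k$ solves every equation of $\mathcal E$. It also satisfies $\nu_k(x)\in\mathsf{Lang}(x)\subseteq\mathsf{Lang}_\Phi(x)$ for all $x$, so it is a solution of $\Phi$. ∎
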